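# Weak convergence and divergence of the relaxation algorithm for total variation image recovery

Claude

*Autonomous unpublished manuscript*

**Summary.** Chambolle and Lions showed that their relaxation algorithm for total variation restoration converges weakly in $H^1$. When the blur is not injective, their argument only identifies the limit points. We prove that for general blurs neither conclusion can be improved. For every value of the relaxation parameter we construct, on an interval, an injective blur and smooth data for which no subsequence of the iterates converges strongly, even in $W^{1,1}$. We also construct a non-injective blur for which the iterates do not converge at all: their limit points fill a simplex of any prescribed dimension. The blurs are space-variant, and their kernels may be taken arbitrarily close to any smooth kernel that preserves constants. For denoising, on the other hand, we prove strong convergence in dimension one, and in any dimension if the modulus of the gradient of the solution is continuous almost everywhere.

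*Mathematics Subject Classification (2020):* 65K10, 68U10, 90C25

## 1. Introduction

In [7, Sect. 3], A. Chambolle and P.-L. Lions recover an image from blurred and noisy data $u_0$ by solving the following approximation of the total variation problem:

$$\text{Minimize } F(u)=\int_\Omega\Psi(|\nabla u|)+\frac12\|Au-u_0\|_2^2,\qquad u\in H^1(\Omega),\tag{1}$$

where

$$\Psi(t)=\min_{\varepsilon\le w\le1/\varepsilon}\Big(\frac{t^2}{2w}+\frac w2\Big).$$

Thus $\Psi(t)=t$ on $[\varepsilon,1/\varepsilon]$, and $\Psi$ is quadratic on either side. (In the notation of [7], $\Psi=\Phi_\varepsilon+\varepsilon/2$, $w=1/v$ and $\lambda=1$.) Their algorithm minimizes

$$E(u,w)=\frac12\int_\Omega\Big(\frac{|\nabla u|^2}{w}+w\Big)+\frac12\|Au-u_0\|_2^2\tag{2}$$

in each variable in turn. With $T(p)=\min(\max(|p|,\varepsilon),1/\varepsilon)$, it reads

$$u^{n+1}=\arg\min_uE(u,w^n),\qquad w^{n+1}=T(\nabla u^{n+1}).\tag{3}$$

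This is a form of the half-quadratic, or lagged diffusivity, method [11], [18].

Proposition 3.1 of [7] states that $(u^n)$ converges strongly in $L^2$ and *weakly* in $H^1$. It is proved there for $A=\mathrm{Id}$, and a remark extends it to injective $A$. For other operators the remark asserts that the limit points solve (1), and leaves open whether there can be several. Two questions follow. Do the gradients converge strongly? Does the sequence always converge? We answer both in the negative.

The method is well understood for strictly convex discrete problems (see for instance [10], [8]). In the continuous setting, [1] treats other potentials, and [9] obtains linear convergence for the $p$-Laplacian with $1<p\le2$. The latter proof depends on strict convexity, which $\Psi$ lacks. We know of no earlier counterexample for (3).

For other algorithms, examples of merely weak convergence go back to Baillon [2] and Hundal [13]; see [3], [6] for recent ones. We borrow from them the idea of turning the error, by small angles, into ever new directions. These examples rest on a specially built convex function or cone, and the iterates do converge weakly. Bolte and Pauwels [4] give a divergent alternating minimization, again for a specially built convex function. Here the nonlinearity is imposed, and we may choose only the linear operator and the data.

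In Sect. 2 we establish an entropy inequality for (3). Section 3 contains the two counterexamples. In Sect. 4 the same inequality gives strong convergence for denoising, under the restrictions stated in the summary. We end with some remarks on the scope of the examples.

We make the following assumptions throughout.

**H1.** $\Omega\subset\mathbb R^N$ is a bounded, connected, Lipschitz open set, and $u_0\in L^2(\Omega)$.

**H2.** $A$ is a bounded linear operator on $L^2(\Omega)$, and $A1=1$.

**H3.** $\varepsilon\in(0,1)$ is fixed, and $\varepsilon\le w^1\le1/\varepsilon$.

By Poincaré's inequality, $F$ and $E(\cdot,w)$ are then coercive on $H^1(\Omega)$. Problem (1) has solutions, and they all have the same image under $A$. In particular, a solution is determined by its gradient.

## 2. An entropy inequality for (3)

Set $e_n=E(u^{n+1},w^n)-\min F$, so that

$$0\le e_{n+1}\le F(u^{n+1})-\min F\le e_n.$$

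For functions $q,w$ with values in $[\varepsilon,1/\varepsilon]$, let

$$D(q,w)=\int\kappa(q,w),\qquad\kappa(q,w)=q\log\frac qw-q+w.$$

With constants depending only on $\varepsilon$, $D(q,w)$ is comparable to $\|q-w\|_2^2$ and is Lipschitz in each argument for the $L^1$ norm. A logarithmic potential of this kind is used in [17] for a damped reweighted least squares method. The truncation in (3) allows us to do without damping.

**Lemma 2.1.** *There is $K=K(\varepsilon)$ such that, for every $\bar u\in H^1(\Omega)$ and $\bar w=T(\nabla\bar u)$,*

$$D(\bar w,w^{n+1})+Ke_{n+1}+e_n\le D(\bar w,w^n)+Ke_n+F(\bar u)-\min F.\tag{4}$$

*Proof.* Write $u=u^{n+1}$, $w=w^n$, $z=\nabla u/w$ and $t=w^{n+1}/w\in[\varepsilon^2,\varepsilon^{-2}]$. The Euler equation for $u$, tested with $\bar u-u$, gives

$$\tfrac12\|A\bar u-u_0\|_2^2\ge\tfrac12\|Au-u_0\|_2^2-\int z\cdot\nabla\bar u+\int w|z|^2.$$

Since $\Psi(|\nabla\bar u|)-z\cdot\nabla\bar u\ge\frac12\bar w(1-|z|^2)$, we obtain

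$$\tfrac12\int(\bar w-w)(1-|z|^2)\le F(\bar u)-\min F-e_n.\tag{5}$$

By the definition of $T$, we have $(q-w^{n+1})(t^2-|z|^2)\ge0$ for every $q\in[\varepsilon,1/\varepsilon]$. Taking $q=w$ shows that $R=w(t-1)(|z|^2-t^2)\ge0$. Taking $q=\bar w$ shows that

$$(\bar w-w)(1-t^2)\le(\bar w-w)(1-|z|^2)+R.$$

Hence, by Taylor's formula at $t=1$,

$$\kappa(\bar w,w^{n+1})-\kappa(\bar w,w)=w(t-1)-\bar w\log t\le\tfrac12(\bar w-w)(1-|z|^2)+\tfrac12R+C(t-1)^2.$$

The last two terms are controlled by

$$e_n-e_{n+1}\ge E(u,w)-E(u,w^{n+1})=\tfrac12\int\big(R/t+w(t-1)^2\big).$$

Integrating and using (5), we get (4). □

Take for $\bar u$ a solution of (1). We find that

$$n\mapsto D(T(\nabla\bar u),w^n)+Ke_n\quad\text{is nonincreasing,}\tag{6}$$

and that $\sum e_n<\infty$. As $e_n$ is nonincreasing, $e_n=o(1/n)$. So $(u^n)$ is bounded in $H^1$ and its weak limit points solve (1), which recovers the result of [7].

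We shall also use that *the minimizer of $E(\cdot,w)$ depends continuously, in $H^1$, on $w\in L^1$, on $u_0\in L^2$ and on $A$ in operator norm.* To see this, subtract two Euler equations. Coercivity is locally uniform, and $(1/\tilde w-1/w)\nabla u\to0$ in $L^2$ when $\tilde w\to w$ in $L^1$. Each iterate therefore depends continuously on $(A,u_0)$.

**Corollary 2.2.** *If a subsequence of $(u^n)$ converges strongly in $W^{1,1}$, or a subsequence of $(w^n)$ converges in measure, then the whole sequence $(u^n)$ converges strongly in $H^1$.*

*Proof.* The first assumption implies the second. If $w^{n_k}$ converges, then $u^{n_k+1}$ converges in $H^1$ to a solution $\bar u$, and $w^{n_k+1}\to T(\nabla\bar u)$. By (6) the whole sequence $(w^n)$ converges in $L^1$. Hence $(u^n)$ converges in $H^1$. □

## 3. Two counterexamples

In this section $\Omega=(0,1)$ and $w^1\equiv1$, the starting point suggested in [7]. Let $\mathcal K$ be the set of integral operators with a kernel in $C^\infty([0,1]^2)$ and such that $A1=1$. We give it the $C^\infty$ topology of the kernels.

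**Theorem 3.1.** *Let $\varepsilon\in(0,1)$. Every nonempty open subset of $\mathcal K$ contains an operator $A$, injective on $L^2(\Omega)$, with the following property. For some $u_0\in C^\infty([0,1])$, no subsequence of $(u^n)$ converges strongly in $W^{1,1}(\Omega)$, and no subsequence of $(w^n)$ converges in measure.*

**Theorem 3.2.** *Let $\varepsilon\in(0,1)$ and let $d\ge1$ be an integer. Every nonempty open subset of $\mathcal K$ contains an operator $A$ such that, for some $u_0\in C^\infty([0,1])$, the set of limit points of $(u^n)$ in $L^2(\Omega)$ contains a $d$-dimensional simplex.*

In particular, the kernels may be taken positive.

The idea is as follows. A very faint new measurement does not affect the first iterations, but it eventually imposes a constraint on the limit. With many such constraints we can replace an oscillation of $w^n$ by a much finer one, at almost no cost in $D$. During this exchange the averages of $\log w^n$ against the solutions we wish to keep are almost constant. The weak limit of $w^n$, however, can be made to move.

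We use Lyapunov's convexity theorem [16, Thm 5.5] in the following form. Given finitely many integrable functions on a measurable set $S\subset\mathbb R$, and an integer $m\ge1$, one can split $S$ into $m$ sets, each carrying the fraction $1/m$ of every integral.

### 3.1. Problems of finite rank

Fix a closed interval $G\subset\Omega$, and $\zeta\in C_c^\infty(\Omega)$ with $\zeta=1$ on $G$ and $0\le\zeta<1$ elsewhere. Let

$$B=\{q\in L^\infty(G):\ \varepsilon\le q\le1/\varepsilon\}.$$

Integrals involving elements of $B$ are taken over $G$. We call $q\in B$ *strict* if $\varepsilon<q<1/\varepsilon$ a.e. A *slice* is a set

$$\mathcal C=\Big\{q\in B:\ \int h_iq=y_i,\ 1\le i\le m\Big\},\qquad h_i\in L^\infty(G),$$

that contains a strict element. The next lemma is a standard error bound (compare [15]).

**Lemma 3.3.** *If $\mathcal C$ is a slice, there is a constant $C$ such that the $L^\infty$ distance from any $q\in B$ to $\mathcal C$ is at most $C\max_i|\int h_iq-y_i|$.*

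*Proof.* Let $Hq=(\int h_iq)_i$, let $Y$ be the range of $H$ on $L^\infty(G)$, and let $q^\circ\in\mathcal C$ be strict. The convex set $H(B-q^\circ)$ contains a closed ball of $Y$ with center $0$ and some radius $r>0$. Otherwise a nonzero combination $h$ of the $h_i$ would satisfy $\int h(q-q^\circ)\ge0$ on $B$. This fails for $q=\varepsilon$ on $\{h>0\}$ and $q=1/\varepsilon$ elsewhere.

If $t=|H(q-q^\circ)|>0$, choose $\tilde q\in B$ with $H(\tilde q-q^\circ)=-(r/t)H(q-q^\circ)$. Then $(rq+t\tilde q)/(r+t)$ belongs to $\mathcal C$ and is within $t/(r\varepsilon)$ of $q$. □

We fix a complete metric on $X=\mathcal K\times C^\infty([0,1])$. A problem $P=(A,u_0)\in X$ is called *simple* if $A$ has finite rank and there is $u_*\in H^1(\Omega)$ such that $u_*'|_G$ is a strict element of $B$, $u_*'=\varepsilon\zeta$ outside $G$, and

$$\langle u_0-Au_*,A\phi\rangle=\int_\Omega\zeta\phi'\qquad\text{for all }\phi\in H^1(\Omega).\tag{7}$$

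For such a problem,

$$F(u)=\int_\Omega\big(\Psi(|u'|)-\zeta u'\big)+\tfrac12\|A(u-u_*)\|_2^2+\text{const}.\tag{8}$$

The function $p\mapsto\Psi(|p|)-\zeta(x)p$ is minimal exactly on $[\varepsilon,1/\varepsilon]$ if $x\in G$, and exactly at $\varepsilon\zeta(x)$ otherwise. The solutions of (1) are therefore characterized by

$$u'|_G\in B,\qquad u'=\varepsilon\zeta\ \text{ outside }G,\qquad Au=Au_*.$$

Let $\mathcal C(P)$ be the set of their derivatives on $G$. An element $q\in B$ belongs to $\mathcal C(P)$ if and only if $A$ maps a primitive of $(q-u_*')\chi_G$ to a constant. Thus $\mathcal C(P)$ is a slice. By (7), *all its elements have the same integral.*

**Lemma 3.4.** *If $P$ is simple, $(u^n)$ converges strongly in $H^1$.*

*Proof.* Since $F(u^n)\to\min F$, (8) shows that $A(u^n-u_*)\to0$. It also shows that the distance from $(u^n)'$ to the set of minima of the integrand tends to zero in measure. This distance is bounded in $L^2$, so it tends to zero in $L^1$.

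Hence $w^n\to\varepsilon$ in $L^1(\Omega\setminus G)$, and $w^n|_G$ satisfies the equations of $\mathcal C(P)$ up to errors that tend to zero. By Lemma 3.3 there are solutions $\bar u_n$ with $D(T(\bar u_n'),w^n)\to0$. By (6), $\sup_{m\ge n}D(T(\bar u_n'),w^m)\to0$. So $(w^n)$ is a Cauchy sequence in $L^2$, and Corollary 2.2 applies. □

We write $w(P)\in\mathcal C(P)$ for the common limit of $w^n$ and $(u^n)'$ on $G$.

### 3.2. Adding constraints

**Lemma 3.5.** *Let $P=(A,u_0)$ be simple, let $q^\circ\in\mathcal C(P)$ be strict, and let $h\in C_c^\infty(\Omega)$ and $\eta>0$. There is a simple problem $\tilde P=(\tilde A,\tilde u_0)$, within distance $\eta$ of $P$, such that*

$$\mathcal C(\tilde P)=\Big\{q\in\mathcal C(P):\ \int hq=\int hq^\circ\Big\},$$

$$D(q,w(\tilde P))\le D(q,w(P))+\eta\qquad\text{for all }q\in\mathcal C(\tilde P),\tag{9}$$

*and, for some $c>0$,*

$$\|\tilde Au\|_2^2=\|Au\|_2^2+c^2\langle h',u\rangle^2\qquad\text{for all }u\in L^2(\Omega).\tag{10}$$

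*Proof.* We may take for $u_*$ the solution with derivative $q^\circ$ on $G$. Choose a smooth unit vector $\xi\in L^2(\Omega)$ orthogonal to $u_0$ and to the range of $A$. Set

$$\tilde Au=Au-c\langle h',u\rangle\xi,\qquad\tilde u_0=u_0-c\langle h',u_*\rangle\xi.$$

Then $\tilde A1=1$, (7) and (10) hold, $\mathcal C(\tilde P)$ is as stated, and the minimal energy is unchanged.

Extend $q\in\mathcal C(\tilde P)$ by $\varepsilon$ outside $G$. By (6), for every $n$,

$$D(q,w(\tilde P))\le D(q,\tilde w^n)+K\tilde e_n,$$

where the tildes refer to the iteration for $\tilde P$. As $c\to0$, the right-hand side tends to $D(q,w^n)+Ke_n$. As $n\to\infty$, this tends to $D(q,w(P))$. Both limits are uniform in $q$. It suffices to take first $n$ large and then $c$ small. □

A *refinement* of $P$ is a problem obtained by finitely many applications of Lemma 3.5. We next imitate an inequality constraint by an equality, using the values of $q$ on a short interval as a slack variable.

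**Lemma 3.6.** *Let $\mathcal C$ be a slice, $\mathcal F\subset L^\infty(G)$ a finite set, $\nu\in L^\infty(G)$, $b\in\mathbb R$ and $\eta>0$. Let $Z$ be a finite set of strict elements of $\mathcal C$ satisfying $\int\nu q\ge b$. There are $h\in C_c^\infty(\Omega)$ and $y\in\mathbb R$ such that:*

*(i) every $q\in B$ with $\int hq=y$ satisfies $\int\nu q\ge b-\eta$;*

*(ii) for each $q\in Z$ there is a strict $\tilde q\in\mathcal C$ with $\int h\tilde q=y$, $\|\tilde q-q\|_1\le\eta$, and $\int f\tilde q=\int fq$ for all $f\in\mathcal F$.*

*Proof.* Choose $h_0\in C_c^\infty(\Omega)$ with $\|h_0-\nu\|_{L^1(G)}\le\varepsilon\eta/4$, and put $\ell(q)=\int h_0q-b+\eta/2$. Then $\ell\ge\eta/4$ on $Z$. Fix $\beta>0$ with $\beta(1/\varepsilon-\varepsilon)\ge1+\sup_B\ell$.

For a short interval $I\subset G$, take a smooth $g\ge0$ supported in $I$ with $\int g=1$, and let

$$L(q)=\ell(q)-\beta\int g\,(q-\varepsilon).$$

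The equation $L(q)=0$ has the form $\int hq=y$. On $B$ it implies $\ell(q)\ge0$, which gives (i).

Let $q\in Z$. Define $q^-$ and $q^+$ by changing its values on $I$ to $\varepsilon$ and $1/\varepsilon$ respectively. Then $L(q^-)\ge\eta/4-O(|I|)$ and $L(q^+)\le-1$.

Consider the slice formed by the elements of $\mathcal C$ that have the same moments against $\mathcal F$ as $q$. By Lemma 3.3 it contains elements within $O(|I|)$ of $q^-$ and $q^+$ in $L^\infty$. Mixing them with a small fraction of $q$ makes them strict. Now $L$ is Lipschitz on $L^\infty$, with a constant independent of $I$. If $I$ is short enough, $L$ therefore has opposite signs at these two elements, and it vanishes at a point $\tilde q$ of the segment joining them. Finally, $\|\tilde q-q\|_1=O(|I|)$. □

### 3.3. Transfer of an oscillation to a finer scale

Let $P$ be simple and $w=w(P)$. Let $q_0,\dots,q_d$ be strict elements of $\mathcal C(P)$, where now $d\ge0$, and let $\omega$ be a convex combination of them. Set

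$$m_s=(1-s)w+s\omega.$$

Let $S_0,\dots,S_d$ be disjoint measurable subsets of $G$ on which $w$ and $\omega$ take their values in $[\sqrt\varepsilon,1/\sqrt\varepsilon]$. For some $\bar s\in(0,1]$, we assume the following.

**(T)** There are smooth nondecreasing functions $j_0,\dots,j_d$ on $[0,\bar s]$, with $j_i(0)=0<j_i'(0)$ and $\rho_i:=(1-e^{-2j_i})^{1/2}<1-\sqrt\varepsilon$, such that

$$\sum_{i=0}^dj_i(s)\int_{S_i}q_l=\int q_l\log\frac{m_s}{w}\qquad(0\le l\le d,\ 0\le s\le\bar s).\tag{11}$$

**Proposition 3.7.** *Assume (T). Let $\mathcal F\subset L^\infty(G)$ be finite and let $\eta>0$. There are a refinement $\tilde P$ within distance $\eta$ of $P$, and strict elements $\tilde q_0,\dots,\tilde q_d,\tilde\gamma$ of $\mathcal C(\tilde P)$, such that for all $l$ and all $f\in\mathcal F$,*

$$\|\tilde q_l-q_l\|_1\le\eta,\qquad\|w(\tilde P)-\tilde\gamma\|_1\le\eta,\qquad\Big|\int\tilde q_l\log w(\tilde P)-\int q_l\log w\Big|\le\eta,$$

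$$\int f\tilde q_l=\int fq_l,\qquad\int f\tilde\gamma=\int fm_{\bar s}.$$

*Proof.* We first define a path in $\mathcal C(P)$, and then make the algorithm follow it.

Fix $s_0\in(0,\bar s)$ and an integer $M$. Let $\delta=(\bar s-s_0)/M$ and $s_p=s_0+p\delta$. By Lyapunov's theorem there is a function $r$, equal to $\pm1$ on $\bigcup S_i$ and to $0$ elsewhere, that is orthogonal on each $S_i$ to all the $q_l$ and to all products $fw$ and $f\omega$. Here $f$ ranges over $\mathcal F$, the constant $1$, the functions defining the slice $\mathcal C(P)$, and the functions $(\omega-w)/m_{s_p}$ for $p<M$. Set

$$\gamma_s=m_s\,(1+\rho_i(s)r)\ \text{ on }S_i,\qquad\gamma_s=m_s\ \text{ elsewhere.}$$

For $s>0$, $\gamma_s$ is a strict element of $\mathcal C(P)$, with the same moments against $\mathcal F$ as $m_s$.

With $\alpha_i=\operatorname{artanh}\rho_i$, we have $\log\gamma_s=\log m_s-j_i+\alpha_ir$ on $S_i$. Hence (11) gives

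$$\int q_l\log\gamma_s=\int q_l\log w.\tag{12}$$

Let $\nu_s=\partial_s\log\gamma_s$. Differentiating (12) and the constant $\int\gamma_s$, we get

$$\int\nu_sq_l=0,\qquad\int\nu_s\gamma_s=0.\tag{13}$$

Now let $s=s_p$ with $p<M$, let $s\le t\le\bar s$, and put $\theta=(1-t)/(1-s)$. Then $m_t=\theta m_s+(1-\theta)\omega$, so that

$$\gamma_t=\theta\gamma_s+(1-\theta)\omega+rg,\qquad g=\rho_i(t)m_t-\theta\rho_i(s)m_s\ge0\ \text{ on }S_i.$$

On $S_i$, the function $g$ is a linear combination of $w$ and $\omega$, and $\nu_s=(\omega-w)/m_s-j_i'+\alpha_i'r$. By (13) and the choice of $r$,

$$\int\nu_s\gamma_t=\sum_i\alpha_i'(s)\int_{S_i}g\ge0.\tag{14}$$

Thus the half-space $\{\int\nu_sq\ge0\}$ has $\gamma_s$ on its boundary, and contains the $q_l$ and the rest of the path.

From now on we write $\gamma_p,\nu_p$ for $\gamma_{s_p},\nu_{s_p}$. The constants in $O(\cdot)$ may depend on $s_0$, but not on $M$ or $r$. Since the $\rho_i$ are smooth on $[s_0,\bar s]$, we have $\gamma_{p+1}/\gamma_p=1+\delta\nu_p+O(\delta^2)$ uniformly. Since they are monotone,

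$$\int_{s_0}^{\bar s}\|\nu_s\|_\infty\,ds\le K_1:=\varepsilon^{-2}+(d+1)\varepsilon^{-1/2}.\tag{15}$$

We construct successive refinements $P_0=P,P_1,\dots,P_M$ with the following property. Each element of

$$Z_p=\{q_0,\dots,q_d,\gamma_p,\dots,\gamma_M\}$$

has a strict representative in $\mathcal C(P_p)$, within $p\delta^3$ of it in $L^1$ and with the same moments against $\mathcal F$.

Suppose $P_p$ is given. By (13) and (14), the representatives satisfy $\int\nu_pq\ge-p\delta^3\|\nu_p\|_\infty$. Apply Lemma 3.6 to them, and impose the resulting equation by Lemma 3.5, both with tolerance $\delta^3$. This gives $P_{p+1}$, together with new representatives of all of $Z_p$.

Let $w_p=w(P_p)$. Since $p\delta\le1$, (9) and Lemma 3.6(i) yield

$$D(\gamma_p,w_{p+1})\le D(\gamma_p,w_p)+O(\delta^2),\qquad\int\nu_p(w_{p+1}-\gamma_p)\ge-O(\delta^2).$$

We combine these with the pointwise identity

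$$\kappa(\gamma_{p+1},q)=\kappa(\gamma_{p+1},\gamma_p)+\frac{\gamma_{p+1}}{\gamma_p}\,\kappa(\gamma_p,q)-\Big(\frac{\gamma_{p+1}}{\gamma_p}-1\Big)(q-\gamma_p),$$

taken at $q=w_{p+1}$, and obtain

$$D(\gamma_{p+1},w_{p+1})\le\|\gamma_{p+1}/\gamma_p\|_\infty\,D(\gamma_p,w_p)+O(\delta^2).$$

By (15),

$$D(\gamma_M,w_M)\le e^{K_1}\big(D(\gamma_{s_0},w)+O(\delta)\big).$$

Now $\|\gamma_{s_0}-w\|_\infty\to0$ as $s_0\to0$, uniformly in $r$. Choosing first $s_0$ small and then $M$ large, we make $w_M$ as close to $\gamma_M$ as we wish. We take $\tilde P=P_M$, which is within $M\delta^3\le\delta^2$ of $P$, and we let $\tilde q_l,\tilde\gamma$ be the last representatives of $q_l,\gamma_M$. The estimate on the logarithms follows from (12). □

### 3.4. Proof of Theorems 3.1 and 3.2

We take $d=0$ for Theorem 3.1. Below, $a>0$ is a small number. Both $a$ and the constants in the estimates depend only on $\varepsilon$ and $d$.

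*The first problem.* The given open subset of $\mathcal K$ contains an operator $A_0$ of finite rank: approximate a kernel by a polynomial, and add a function of $x$ to restore $A_01=1$. Let $u_*'=1$ on $G$ and $u_*'=\varepsilon\zeta$ elsewhere. Let $\xi$ be a smooth unit vector orthogonal to the range of $A_0$, and set

$$Au=A_0u-c\langle\zeta',u\rangle\xi,\qquad u_0=Au_*+\xi/c.$$

This problem $P$ is simple, and $A$ lies in the given open set if $c$ is small. Both $D(T(u_*'),1)$ and $e_1\le E(u_*,1)-F(u_*)$ are at most $|\Omega\setminus G|$. By (6),

$$D(1,w(P))\le(1+K)|\Omega\setminus G|.\tag{16}$$

Split $G$ into sets $G_l^\pm$, $0\le l\le d$, that share equally the integrals of $1$ and of the functions defining $\mathcal C(P)$. Put $G_l=G_l^+\cup G_l^-$, and

$$\bar q=1\pm a\ \text{ on }G_l^\pm,\qquad\bar q_l=\bar q\,\Big(1+a^3\Big(\chi_{G_l}-\frac1{d+1}\Big)\Big).$$

The $\bar q_l$ have the same moments as the constant $1$, so they are strict elements of $\mathcal C(P)$.

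A refinement of $P$, with limit $w$, together with strict elements $q_0,\dots,q_d$ of its slice, is called *good* if for all $l$

$$\|q_l-\bar q_l\|_1<a^6,\qquad\Big|\int q_l\log w\Big|<a^6,\qquad\Big|\int_{G_l}(w-1)\Big|<2a^3.\tag{17}$$

By (16), we can choose $G$, with $|G|\ge1/2$, so that $P$ itself is good with $q_l=\bar q_l$.

**Lemma 3.8.** *If $a$ is small enough, a good configuration satisfies $\|w-\bar q\|_2\ge c_0a$, with $c_0=c_0(\varepsilon,d)>0$. For every convex combination $\omega$ of the $q_l$, it satisfies (T) with $\bar s=1/2$. If $d=0$, it satisfies (T) with $\bar s=1$.*

*Proof.* Let $\hat q$ be the mean of the $q_l$, and set $\psi_l=a^{-3}(q_l-\hat q)+\hat q/(d+1)$. The $\psi_l$ span the same space as the $q_l$. By (17),

$$\|\psi_l-\bar q\chi_{G_l}\|_1=O(a^3),\qquad\int_{G_l}\bar q\log w=O(a^3).\tag{18}$$

It follows that $\int_{G_l}\kappa(\bar q,w)=\frac12|G_l|a^2+O(a^3)$. So $\int_{G_l}(w-\bar q)^2$ is comparable to $a^2$, which gives the first claim.

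Let $S_l$ be the part of $G_l$ where $w$ and $\omega$ lie in $[\sqrt\varepsilon,1/\sqrt\varepsilon]$. Since $\|\omega-\bar q\|_1=O(a^3)$, Chebyshev's inequality gives $|G_l\setminus S_l|=O(a^2)$.

Write (11) with $\psi_l$ in place of $q_l$. The matrix of this system is $|G_0|\,\mathrm{Id}+O(a^2)$, so it defines smooth functions $j_l$ on $[0,1]$ with $j_l(0)=0$. With $\bar m_s=(1-s)w+s\bar q$, the derivative of its right-hand side is

$$\int\psi_l\frac{\omega-w}{m_s}=\int_{G_l}\bar q\,\frac{\bar q-w}{\bar m_s}+O(a^3)=(1-s)\int_{G_l}\frac{(\bar q-w)^2}{\bar m_s}+O(a^3).$$

Here we used $\bar q/\bar m_s=1+(1-s)(\bar q-w)/\bar m_s$ and the last condition in (17). Thus $j_l'=O(a^2)$ on $[0,1]$, and $j_l'>0$ on $[0,1/2]$.

If $d=0$, then $\omega=q_0$ and $\int q_0=\int w$, and the same computation is exact:

$$j_0'(s)\int_{S_0}q_0=(1-s)\int\frac{(q_0-w)^2}{m_s}\ge0\quad\text{on }[0,1].$$

In both cases $\rho_l=O(a)$, so (T) holds. □

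Apply Proposition 3.7 to a good configuration, with all the $\chi_{G_l}$ included in $\mathcal F$. If $\eta$ is small enough, the result is again good. Indeed, the inequalities (17) are strict, and the last one holds for $w$ and for $\omega$, hence for $m_{\bar s}$. The operation can therefore be repeated indefinitely.

*Passage to the limit.* In both proofs we shall build good configurations $(P_k,q_0^k,\dots,q_d^k)$, starting from $P_1=P$, with limits $w_k=w(P_k)$. The tolerances $\eta_k\le2^{-k}$ can be as small as we like. Each $q_l^k$ then converges in $L^1$ to some $q_l^\infty$.

Once $P_k$ is known, Lemma 3.4 and the continuity of the iterates provide an index $n_k>n_{k-1}$ and a closed ball $U_k\subset X$, centered at $P_k$ and of radius at most $1/k$, such that

$$\|(u^{n_k})'-w_k\|_{L^2(G)}\le1/k\tag{19}$$

for every problem in $U_k$. We take $P_{k+1}$ in the interior of $U_k$, and $U_{k+1}\subset U_k$. We also take $U_1$ so small that its operators lie in the given open set. Then $P_k$ converges to a problem $P_\infty\in X$ for which (19) holds for all $k$.

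Finally, fix a sequence $(g_k)$ in $C_c^\infty(\Omega)$ that is dense in $H_0^1(\Omega)$. At step $k$ we use $\mathcal F=\{g_1,\dots,g_k,\chi_{G_0},\dots,\chi_{G_d}\}$.

*Proof of Theorem 3.1.* At step $k$, apply Proposition 3.7 with $\bar s=1$. Since $m_1=q_0^k$, we get $\int g_i\tilde\gamma=\int g_i\tilde q_0$ for $i\le k$. Then apply Lemma 3.5 with $h=g_k$ and $q^\circ=\tilde q_0$, and call the result $P_{k+1}$, with $q_0^{k+1}=\tilde q_0$. Its slice still contains $\tilde\gamma$, so (9) gives $\|w_{k+1}-\tilde\gamma\|_2=O(\sqrt{\eta_k})$. The configuration is thus good if $\eta_k$ is small.

By construction, $w_k\rightharpoonup q_0^\infty$ weakly in $L^2(G)$. On the other hand, Lemma 3.8 and (17) give

$$\|w_k-q_0^\infty\|_2\ge c_0a-O(a^3)>0.$$

By (19), the iterates for $P_\infty$ do not converge strongly in $H^1$. Corollary 2.2 gives the statements about subsequences.

It remains to check that the operator $A_\infty$ of $P_\infty$ is injective. By (10), $\|Au\|_2$ does not decrease under refinement. So $A_\infty u=0$ implies $\langle g_k',u\rangle=0$ for all $k$. Then $u$ is constant, and $u=0$ because $A_\infty1=1$. □

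*Proof of Theorem 3.2.* Choose a sequence $(\theta^k)$ of probability vectors in $\mathbb R^{d+1}$ in which every rational probability vector is repeated in arbitrarily long runs. At step $k$, apply Proposition 3.7 with $\bar s=1/2$ and $\omega=\sum_l\theta_l^kq_l^k$. Then

$$w_{k+1}-\frac12\Big(w_k+\sum_l\theta_l^kq_l^\infty\Big)\rightharpoonup0.$$

Fix a rational $\theta$. Along the ends of longer and longer runs on which $\theta^k=\theta$, this recursion gives $w_k\rightharpoonup\sum_l\theta_lq_l^\infty$. By (19) and density, every convex combination of the $q_l^\infty$ is the derivative on $G$ of a weak $H^1$ limit point of $(u^{n_k})$.

Such a limit point solves (1) for $P_\infty$, and is also a limit point in $L^2(\Omega)$. Its derivative equals $\varepsilon\zeta$ outside $G$, provided that in choosing $n_k$ and $U_k$ we also require $\|(u^{n_k})'-\varepsilon\zeta\|_{L^2(\Omega\setminus G)}\le1/k$, as Lemma 3.4 allows.

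The solutions form a convex set and are determined by their derivatives. Hence these limit points form an injective affine image of the convex hull of the $q_l^\infty$. The first estimate in (18) passes to the limit and shows that the $q_l^\infty$ are linearly independent. This hull is therefore a $d$-dimensional simplex. □

## 4. Strong convergence for denoising

The examples use the fact that $A$ can be almost blind to fine oscillations. When $A$ is bounded below, the result of [7] can be strengthened in the following cases.

**Theorem 4.1.** *Assume H1–H3, and that $\|A\phi\|_2\ge c\|\phi\|_2$ for some $c>0$ and all $\phi$ (for instance, $A=\mathrm{Id}$). Let $u$ be the solution of (1). Suppose that $N=1$, or that $|\nabla u|$ has a representative that is continuous at almost every point. Then $u^n\to u$ strongly in $H^1(\Omega)$.*

We test (4) with a reflection of the error, in the spirit of Bruck's argument for even functionals [5].

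*Proof.* Put $w=T(\nabla u)$, $z=\nabla u/w$ and $\phi_n=u^n-u$. The Euler equation gives

$$F(u+\phi)-\min F=\int W(x,\nabla u+\nabla\phi)+\tfrac12\|A\phi\|_2^2,$$

where $W(x,p)=\Psi(|p|)-\Psi(|\nabla u|)-z\cdot(p-\nabla u)\ge0$. Where $|z|\ne1$, $W$ vanishes only at $p=\nabla u$. Where $|z|=1$,

$$W(x,p)=\min_{\varepsilon\le t\le1/\varepsilon}\frac{|p-tz|^2}{2t},\tag{20}$$

and the minimum is reached at $t=T(p)$. Since $e_n=o(1/n)$, we have $w^n\to w$ in measure on $\{|z|\ne1\}$, and

$$\|\phi_n\|_2+\|\nabla\phi_n-(w^n-w)z\|_{L^2(\{|z|=1\})}=o(n^{-1/2}).\tag{21}$$

In particular $w^n\rightharpoonup w$. On $\{w=\varepsilon\}$ and on $\{w=1/\varepsilon\}$ the difference $w^n-w$ has a sign, so it tends to zero in $L^1$ there. By Corollary 2.2, it remains to prove convergence in measure on each set

$$\Omega_\mu=\{\varepsilon+\mu\le w\le1/\varepsilon-\mu\},\qquad\mu>0.$$

Note that $|z|=1$ on $\Omega_\mu$.

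Let $0\le\chi\le1$ and $\theta>0$. Suppose that we can find $\bar u_n$ such that, with $\bar w_n=T(\nabla\bar u_n)$,

$$F(\bar u_n)-\min F=o(1/n),\qquad\|\bar w_n-w+\theta\chi(w^n-w)\|_1\to0.\tag{22}$$

Summing (4) from $m$ to $n-1$ gives $D(\bar w_n,w^n)-D(\bar w_n,w^m)\le Ke_m+o(1)$ as $n\to\infty$. This means that

$$\theta\int\chi(w^n-w)\log\frac{w^n}{w^m}\le Ke_m+D(w,w^m)-D(w,w^n)+o(1).$$

By weak convergence, $w^m$ may be replaced by $w$ on the left. By (6), $D(w,w^n)$ has a limit. Letting $n\to\infty$ and then $m\to\infty$, we get $\int\chi(w^n-w)^2\to0$. So it is enough to establish (22) for suitable $\chi$.

Assume first that $|\nabla u|$ is continuous almost everywhere. Up to a null set, $\{\varepsilon<w<1/\varepsilon\}$ is covered by countably many balls, each contained in some $\Omega_\mu$. Let $\chi$ be a smooth cutoff function in such a ball. Take $\theta=\varepsilon\mu$ and $\bar u_n=u-\theta\chi\phi_n$. By (21), on this ball,

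$$\nabla\bar u_n=\big(w-\theta\chi(w^n-w)\big)z+o(n^{-1/2})\quad\text{in }L^2.$$

The coefficient of $z$ lies in $[\varepsilon,1/\varepsilon]$, so (22) follows from (20).

Assume now that $N=1$, and let $\chi$ be the characteristic function of $\Omega_\mu$. Choose $\ell_n>0$ with $\|\phi_n\|_2=o(\ell_n)$ and $\ell_n=o(n^{-1/2})$. By averaging over translations, we find a grid of step $\ell_n$ such that the sum of $|\phi_n|$ over its nodes in $\Omega$ is at most $\|\phi_n\|_1/\ell_n$.

Let $\Pi_n$ denote averaging on the cells of this grid. Then $\Pi_n\phi_n'\to0$ in $L^1$; the two end cells contribute $O(\sqrt{\ell_n})$. Also $\Pi_n\chi\to\chi$ in $L^2$. For $f_n=\chi z(w^n-w)$, (21) gives

$$\Pi_nf_n=\Pi_n\big((\chi-\Pi_n\chi)\phi_n'\big)+(\Pi_n\chi)(\Pi_n\phi_n')+o(1)\to0\quad\text{in }L^1.$$

For each cell $I$, let $\hat f_n$ be equal on $I\cap\Omega_\mu$ to the mean of $f_n$ over that set, and let $\hat f_n=0$ outside $\Omega_\mu$. Then $\|\hat f_n\|_1=\|\Pi_nf_n\|_1\to0$.

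Take $\theta=\varepsilon\mu/2$, and let $u-\bar u_n$ be the primitive of $\theta(f_n-\hat f_n)$ that vanishes at the nodes. We have $W(x,\bar u_n')=0$ a.e., $\|\bar u_n-u\|_\infty\le\mu\ell_n$, and $\bar w_n=w-\theta z(f_n-\hat f_n)$. This proves (22). □

## 5. Some remarks about the examples

*Remark 1.* Both kinds of failure occur on $(0,1)^N$ for every $N$. Use the data $u_0(x_1)$, and the tensor product of $A$ with the Neumann heat operator $e^{\Delta}$ in the other variables. The iterates then depend only on $x_1$, and they are those of Sect. 3. The new operator is injective if $A$ is.

*Remark 2.* The divergence cannot occur in a fixed Galerkin space. Section 2 remains valid when $H^1(\Omega)$ is replaced by a finite-dimensional subspace. Bounded sequences then have strongly convergent subsequences, so Corollary 2.2 gives convergence for every $A$.

*Remark 3.* Theorem 3.2 separates (3) from the additive half-quadratic method [12]. With penalty weight $1/\varepsilon$, the latter is a gradient descent with step $1$ for the fixed norm $(\varepsilon^{-1}\|\nabla u\|_2^2+\|Au\|_2^2)^{1/2}$. In this norm the gradient of $F$ is $1$-Lipschitz. By Opial's theorem [14], the additive method converges weakly in $H^1$ for all $A$ and $u_0$, including those of Theorem 3.2.

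*Remark 4.* The construction uses the interval on which $\Psi$ coincides with the integrand of the total variation. For a strictly convex potential such as $\sqrt{\varepsilon^2+t^2}$, the solution is unique and Theorem 3.2 has no analogue. Two questions are not settled here: whether the operators of Sect. 3 can be taken to be convolutions, and whether Theorem 4.1 holds for $N\ge2$ without the continuity assumption.

## References

1. Aubert G., Vese L. (1997): A variational method in image recovery, SIAM J. Numer. Anal., **34**, 1948–1979
2. Baillon J.-B. (1978): Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, J. Funct. Anal., **28**, 369–376
3. Bauschke H.H., Tung T.T. (2026): FISTA converges only weakly, arXiv:2612.10287
4. Bolte J., Pauwels E. (2022): Curiosities and counterexamples in smooth convex optimization, Math. Program., **195**, 553–603
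5. Bruck R.E. (1975): Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, J. Funct. Anal., **18**, 15–26
6. Bùi M.N., Luo H., Wang X. (2026): The Douglas–Rachford algorithm for normal cones converges only weakly, arXiv:2610.26147
7. Chambolle A., Lions P.-L. (1997): Image recovery via total variation minimization and related problems, Numer. Math., **76**, 167–188
8. Chan T.F., Mulet P. (1999): On the convergence of the lagged diffusivity fixed point method in total variation image restoration, SIAM J. Numer. Anal., **36**, 354–367
9. Diening L., Fornasier M., Tomasi R., Wank M. (2020): A relaxed Kačanov iteration for the $p$-Poisson problem, Numer. Math., **145**, 1–34
10. Dobson D.C., Vogel C.R. (1997): Convergence of an iterative method for total variation denoising, SIAM J. Numer. Anal., **34**, 1779–1791
11. Geman D., Reynolds G. (1992): Constrained restoration and the recovery of discontinuities, IEEE Trans. PAMI, **14**, 367–383
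12. Geman D., Yang C. (1995): Nonlinear image recovery with half-quadratic regularization, IEEE Trans. Image Process., **4**, 932–946
13. Hundal H.S. (2004): An alternating projection that does not converge in norm, Nonlinear Anal., **57**, 35–61
14. Opial Z. (1967): Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc., **73**, 591–597
15. Robinson S.M. (1975): An application of error bounds for convex programming in a linear space, SIAM J. Control, **13**, 271–273
16. Rudin W. (1991): Functional Analysis, 2nd ed., McGraw-Hill, New York
17. Straszak D., Vishnoi N.K. (2016): IRLS and slime mold: equivalence and convergence, arXiv:1601.02712
18. Vogel C.R., Oman M.E. (1996): Iterative methods for total variation denoising, SIAM J. Sci. Comput., **17**, 227–238
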